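# BEYOND THE HIGH-MEMORY EXPANSION: THE EXACT READING EXPONENT OF ZEROTH-ORDER ADAM'S LOCAL RESPONSE

Claude

*Autonomous unpublished manuscript*

## Abstract

In a local exponential-loss model with an annealed stabilizer, finitely many expectation readings of the query law are known to predict zeroth-order Adam's equilibrium response to the next order in $1-\beta_2$. We determine how far more readings can go when $\beta_2$ is held fixed. Consider the same sphere-supported moment class, a nondegenerate stable root with $r<d$ active rows, and any $\beta_2$ sufficiently close to one. Put $n=r-1$ for single queries and $n=r$ for batches of at least two. For $n\ge1$, the smallest worst-case error from $k$ preassigned exact readings is $k^{-\alpha+o(1)}$, where
$$\alpha=\frac1n\left(\frac52+\frac{2\log\rho}{\log\beta_2}\right).$$
Here $\rho$ is the largest probability with which an admissible law makes a coordinate of the gradient estimate vanish at its own root. For $n=0$ the error decays at least root-exponentially. For single queries, we also show that matching the uniform law to order $m$ leaves ambiguity $\exp[-(1+o(1))(\log m)^2/\log(1/\beta_2)]$. Both limits come from long runs of nearly vanishing inputs, which no finite order of the high-memory expansion detects.

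## 1 Introduction

High-memory expansions describe Adam through the moments of its stochastic input. For zeroth-order (ZO) Adam, Anonymous (2027) turn such an expansion into an information theorem. Write $\delta=1-\beta_2$. Query laws whose input moments agree through degree $2m-1$ have equilibrium responses within $O(\delta^{m-1})$ of each other. Under nondegeneracy, exactly $d-r$ further expectations, called readings, are needed to lower the error to $O(\delta^m)$. Here $d$ is the dimension and $r$ is the number of active rows.

That theorem fixes the information and lengthens the memory. A given optimizer, however, has one value of $\beta_2$. If each further order gained a factor comparable to $\delta$, accuracy $\varepsilon$ would cost only a power of $\log(1/\varepsilon)$ readings. We therefore ask: *at fixed memory, how fast can the prediction error fall as readings are added?*

In the same local model, with a nondegenerate root and small fixed $\delta$, the decay is polynomial unless there is just one row and one query per step. For batch size $q$, the optimal error is
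$$R_k=k^{-\frac1n\left(\frac52+\frac{2\log\rho}{\log\beta_2}\right)+o(1)},\qquad n=\begin{cases}r-1,&q=1,\\ r,&q\ge2.\end{cases}$$
A run of zero inputs nearly empties the second-moment filter and exposes the singularity of the square root. The response then depends on the query law through a function of finite smoothness. The singular set of that function moves with the unknown root, so preassigned readings must resolve all of its possible positions.

**Contributions.** *The exact exponent.* For $n\ge1$ we prove upper and lower bounds with the same exponent, allowing arbitrary bounded readings. An additional active row saves one reading at leading order, but it increases the denominator $n$ at fixed memory.

*The effect of batching.* With one row and one query, the error is at most $Ce^{-\sqrt k/C}$. A second query per step makes the decay polynomial.

*The limit of moment matching.* For $q=1$ and the uniform reference, we find the fixed-memory ambiguity left by $m$ orders of matching, including the leading constant in its logarithm.

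## 2 Related Work

**Adam's stationary field.** Dereich & Jentzen (2024) introduce the vector field governing Adam (Kingma & Ba, 2015) and study its regularity and perturbation. The closest work is Anonymous (2027), from which we take the model, the moment class, the root identity and a harmonic realizability lemma. Its reading counts concern $\delta\downarrow0$ at a fixed order, and its finite-memory certificates concern particular instances. Neither gives a rate in the number of readings.

**Small deviations.** Aurzada (2008) studies the lower tail of geometrically weighted sums of nonnegative IID variables. An atom at zero gives a power law whose exponent is a ratio of logarithms. This is the origin of $\log\rho/\log\beta_2$ above. We prove the elementary uniform versions of these estimates that we need.

**Widths and recovery.** Our upper bound uses Kashin's (1977) theorem on Sobolev widths. Our lower bound uses nearly orthogonal ridge functions, an idea of Makovoz (1996) that Siegel & Xu (2024) develop into sharp widths for ReLU powers. Their exponent has the form (smoothness $+\frac12$)/dimension, as ours does. Here the ridge profile and its direction both depend on the unknown law, and the target is nonlinear. The witnesses must also be probability laws with prescribed moments and roots. The geometric nodes in our root-exponential bound follow the idea behind Newman's (1964) approximation of $|x|$.

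## 3 Problem Setup

**Model.** We use the stationary zero-radius model of Anonymous (2027). Fix $d\ge3$, $1\le r<d$, $q\ge1$, $m\ge2$, $0\le\beta_1<1$ and an annealing rate $\kappa>0$. The rank-$r$ matrix $Z\in\mathbb R^{r\times d}$ contains the active rows of an exponential loss. The slow state $x$ consists of the logits of their loss shares $p$ and the logarithm of the relative stabilizer $\lambda$. Put $a=Z^\top p$.

Queries lie on $S=\{v:\|v\|^2=d\}$, whose uniform law is $\sigma$. We absorb the batch normalization into
$$X_j(x,v)=q^{-1}v_j\,a^\top v,$$
so the batch input $G_j$ is a sum of $q$ independent copies of $X_j$. Let $b_l=(1-\beta_1)\beta_1^l$, $\omega_l=\delta\beta_2^l$ and $f(V)=(\lambda+\sqrt V)^{-1}$. For an IID history drawn from the query law $D$, set
$$H_{D,j}(x)=\mathbb E[Af(V)],\qquad A=\sum_{l\ge0}b_lG_{j,l},\qquad V=\sum_{l\ge0}\omega_lG_{j,l}^2. \tag{1}$$

**Class and own-root response.** Fix an isotropic reference $D^\circ\ge c^\circ\sigma$ on $S$, with $c^\circ>0$. The class $\mathcal C_m$ consists of the laws on $S$ that give $X_j^i$ the same mean as $D^\circ$ does, for all $p$, all $j$ and $i\le2m-1$. On this class $\mathbb EG_j=a_j$, and $\bar V_j=\mathbb EG_j^2$ does not depend on the law.

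A root solves $ZH(x)=\kappa\mathbf 1$. Assume that the population field $H_{0,j}=a_jf(\bar V_j)$ has an interior root $x^\circ$ at which the slow drift
$$\big(((z_r-z_i)^\top H_0)_{i<r},\ a^\top H_0-\kappa\big)$$
has a Hurwitz Jacobian, where $z_i^\top$ are the rows of $Z$. For small $\delta$, each $D\in\mathcal C_m$ then has a unique nearby root $x_D$. Its response is $U_D=H_D(x_D)$.

Write $E^\circ=D_xH_0(x^\circ)$ and $P^\circ=I-E^\circ(ZE^\circ)^{-1}Z$. We assume the nondegeneracy condition
$$a_j(x^\circ)\ne0\quad\text{and}\quad P^\circ e_j\ne0\qquad\text{for every }j. \tag{2}$$
Equivalently, the response operator $\mathsf B_{m,q}$ of Anonymous (2027) has no zero column.

**Available information.** A reading is $\mathbb E_D\varphi$ for a bounded Borel function $\varphi$ on $S$. Define
$$R_k=\inf_{\varphi_1,\dots,\varphi_k}\ \inf_{\widehat U}\ \sup_{D\in\mathcal C_m}\big\|\widehat U(\mathbb E_D\varphi_1,\dots,\mathbb E_D\varphi_k)-U_D\big\|.$$
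The functions are chosen before any reading is seen. They may depend on $\delta$ and all other public quantities, and the predictor $\widehat U$ is unrestricted. We write $R(\mathcal C_m)$ for the error with no readings.

## 4 How Much Can Readings Recover at Fixed Memory?

### 4.1 The reading exponent

Put
$$\rho=\sup_{D\in\mathcal C_m}\max_j\Pr\nolimits_D\{G_j(x_D)=0\},\qquad n=r-\mathbf 1_{\{q=1\}}.$$

**Theorem 1 (Exact exponent at fixed memory).** *Under the hypotheses of Section 3, there is $\delta_0>0$ such that the following holds for each fixed $0<\delta<\delta_0$. The number $\rho$ lies in a compact subinterval of $(0,1)$ independent of $\delta$. If $n\ge1$, then*
$$\lim_{k\to\infty}\frac{\log(1/R_k)}{\log k}=\alpha:=\frac1n\left(\frac52+\frac{2\log\rho}{\log\beta_2}\right). \tag{3}$$
*If $n=0$, then $R_k\le Ce^{-\sqrt k/C}$ for a constant $C$ that may depend on $\delta$.*

For $n\ge1$, accuracy $\varepsilon$ therefore takes $\varepsilon^{-1/\alpha+o(1)}$ readings as $\varepsilon\downarrow0$, and $1/\alpha=\Theta(\delta)$.

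**Where the exponent comes from.** Reducing $\sqrt V$ to size $t$ takes about $2\log t/\log\beta_2$ consecutive zero inputs. Such a run has probability about $t^{2\log\rho/\log\beta_2}$. The leading nonsmooth term of Adam's ratio, $-A\sqrt V/\lambda^2$, contributes a factor $t^2$. The $L^2$ size of a slab of width $t$ contributes $t^{1/2}$. Finally, the slab has about $t^{-n}$ distinguishable positions. The root supplies $r-1$ position parameters, and the other queries in a batch supply one offset.

**Why fewer readings fail.** We build an $n$-parameter family of admissible laws whose inputs vanish at their own roots with probability almost $\rho$. Any $k$ readings miss part of the singularity for some member. Two perturbations of that member have equal readings and different responses (Appendix C).

**An attaining predictor.** The influence of one query is a mixture of Gaussian profiles. We approximate each profile uniformly over all possible roots and read the coefficients. The response of any admissible law with the observed readings is then a predictor with the optimal exponent (Appendix B).

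### 4.2 What moment matching leaves behind

One may instead shrink the class by increasing $m$. Near the uniform law, runs of small inputs are rarer, but they still determine the rate.

**Theorem 2 (Fixed-memory moment hierarchy).** *Assume the hypotheses of Section 3 with $q=1$ and $D^\circ=\sigma$. For every sufficiently small fixed $\delta$, as $m\to\infty$,*
$$R(\mathcal C_m)=\exp\left[-(1+o(1))\frac{(\log m)^2}{\log(1/\beta_2)}\right].$$
*The same holds for the subclass matching all query moments of $\sigma$ through degree $4m-1$.*

In this setting, the known bound $O_m(\delta^{m-1})$ therefore cannot be improved to $C^m\delta^{m-1}$ for all $m$ on a common interval $0<\delta<\delta_0$.

## 5 An Explicit Instance

Corollary 5 of Anonymous (2027) supplies stable roots for every $d,r,q$. Take $D^\circ=\sigma$, $0<h<1$, and
$$z_i=\mathbf 1+h\Big(e_i-r^{-1}\sum_{l\le r}e_l\Big),\qquad \kappa=\frac{d}{1+\sqrt{(d+q-1)/q}}.$$
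Then $a(x^\circ)=\mathbf 1$. By the derivative computed there, $\ker P^\circ=\operatorname{range}E^\circ$ is spanned by $\mathbf 1$ and the zero-sum vectors on the first $r$ coordinates. In any such vector, each of the last $d-r$ coordinates equals the mean of the first $r$. No $e_j$ has this property, so (2) holds.

Now let $(d,r,m,q)=(3,2,2,1)$, where one reading suffices at the next order in $\delta$. Since $\bar V_j(x^\circ)=3$, Cauchy–Schwarz gives $\rho\le2/3+O(\delta)$.

Under $\sigma$, the variable $v_1/\sqrt3$ is uniform on $[-1,1]$. Replace its law by the five-point Gauss–Legendre rule, keeping the conditional law of $(v_2,v_3)$. This preserves query moments through degree nine and puts mass $64/225$ on $v_1=0$. Thus $\rho\ge64/225$, and for small $\delta$,
$$0.8/\delta\le\alpha\le2.6/\delta.$$

## 6 Conclusion

In the local model at a fixed long memory, the optimal reading exponent is determined by how often an input can vanish and by how many ways its singular set can move. The results are asymptotic in $k$ or $m$, and we give no numerical threshold for their onset. They concern exact preassigned readings of stationary responses. The hard laws for Theorem 1 have singular components, which the class permits. For $r=q=1$ we prove only an upper bound on $R_k$.

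## A Core tools: shared history and root control

### A.1 Notation and quoted results

Constants in $\lesssim$ and $C$ are uniform in the laws and states being varied, and in $k$. They may depend on $\delta$ and on auxiliary exponents unless stated otherwise. Scalar arguments $z$ range over a fixed bounded interval. We take $\delta$ small enough that $\beta_1^2<\beta_2$.

For signed measures on $S$, let $\|\cdot\|_*$ be the norm dual to $C^2(\{\|v\|\le\sqrt d\})$. It is at most $\|\cdot\|_{\rm TV}$ and metrizes weak convergence on bounded sets. Write
$$\gamma=\log(1/\beta_2),\qquad c(\varrho)=2+\frac{2\log\varrho}{\log\beta_2},\qquad \alpha(c)=\frac{c+1/2}{n}\quad(n\ge1).$$

Facts (F1)–(F3) come from Lemma 4, Appendix A.1.1 and Lemma 6 of Anonymous (2027), including their proofs. Their constants do not depend on $\delta$.

- **(F1)** On a closed convex neighborhood $\mathcal N$ of $x^\circ$, $H_D=H_0+O_{C^1}(\delta)$ uniformly on $\mathcal C_m$. Each law has exactly one root in $\mathcal N$, and $x_D=x^\circ+O(\delta)$.
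- **(F2)** For $D,D'\in\mathcal C_m$, put $\Delta H=H_{D'}(x_D)-H_D(x_D)$. Then $\|x_{D'}-x_D\|\le C\|\Delta H\|$ and $U_{D'}-U_D=(P^\circ+O(\delta))\Delta H$.
- **(F3)** There are polynomials $h_1,\dots,h_d$, orthogonal in $L^2(\sigma)$ to all polynomials of degree below $4m$, such that the matrix $(\int X_i(x^\circ,v)^{2m}h_l\,d\sigma)_{i,l}$ is invertible.
- **(F4)** (Kashin, 1977; for domains see Vybíral, 2008.) For a box in $\mathbb R^n$ and an integer $i>n$, some $k$-dimensional space approximates every $F\in W_2^i$ uniformly within $Ck^{-i/n}\|F\|_{W_2^i}$.

Shrink $\mathcal N$ so that the matrix in (F3) stays invertible and every $a_j$ stays nonzero on it.

In polar coordinates $(R,\varphi)$ on $\operatorname{span}(a,e_j)$, $X_j$ is a multiple of $R^2\cos\varphi\cos(\varphi-\varphi_0)$. The angular factor has simple zeros and nondegenerate critical points. Under $\sigma$, the angle is uniform and independent of $R$, and $\mathbb ER^{-s}<\infty$ for $0<s<2$. Conditioning on $R$ gives, for $0<t\le1$ and fixed $\epsilon>0$,
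$$\sup_z\sigma\{|X_j-z|\le t\}\lesssim\sqrt t,\qquad t\lesssim\sigma\{|X_j|\le t\}\lesssim t^{1-\epsilon}. \tag{4}$$

**Bounds on $\rho$.** Cauchy–Schwarz gives $\Pr\{G_j=0\}\le1-a_j^2/\bar V_j$. For a lower bound, choose $v^0\in S$ with $v^0_1=0$. Let $h$ be the polynomial that reproduces evaluation at $v^0$ on polynomials of degree below $4m$. For a small fixed $t>0$, adding mass $t$ at $v^0$ to $D^\circ-th\sigma$ gives a member of $\mathcal C_m$. Thus $\rho\ge t^q$. This proves the first assertion of Theorem 1. We may therefore assume $c(\rho)>n+2$.

### A.2 An exact replacement formula

Fix $x$ and $j$. Let $\mu,\mu'$ be the laws of $X_j$ under $D,D'$, and let $\nu=\mu^{*q}$ and $\nu'=\mu'^{*q}$. Let $A_l,V_l$ be the filters (1) with lag $l$ deleted, smaller lags drawn from $\nu'$, and larger lags drawn from $\nu$. Define the *profile* $\phi=\phi[\nu,\nu']$ by
$$\phi(z)=\sum_{l\ge0}\mathbb E\big[(A_l+b_lz)f(V_l+\omega_lz^2)-A_lf(V_l)\big]. \tag{5}$$
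The $l$th term is $O(b_l+\sqrt{\omega_l})$. Lindeberg replacement, first of lags and then of queries within a batch, gives
$$H_{D',j}(x)-H_{D,j}(x)=\int\phi\,d(\nu'-\nu)=\iint\phi(X_j(x,v)+z)\,d\Pi(z)\,d(D'-D)(v). \tag{6}$$
Here $\Pi=\sum_{i=0}^{q-1}\mu'^{*i}*\mu^{*(q-1-i)}$ has mass $q$. For $q=1$ it is the unit mass at zero.

The Stieltjes formula for $f$ gives
$$f(V)=\int_0^\infty\frac{\sqrt\xi\,d\xi}{\pi(\lambda^2+\xi)(V+\xi)}=\int_0^\infty e^{-sV}w(s)\,ds,\qquad w(s)\asymp\min(s^{-1/2},s^{-3/2}). \tag{7}$$
Consequently,
$$\phi(z)=\sum_l\int_0^\infty w(s)\Big\{\mathbb E[A_le^{-sV_l}]\,(e^{-s\omega_lz^2}-1)+b_l\,\mathbb E[e^{-sV_l}]\,ze^{-s\omega_lz^2}\Big\}ds. \tag{8}$$
For $\tau>0$ put
$$\psi_{0,\tau}(z)=(1+\tau^{-2})(e^{-\tau^2z^2}-1),\qquad \psi_{1,\tau}(z)=(1+\tau)ze^{-\tau^2z^2}.$$
These functions are uniformly bounded, and for $i\ge1$,
$$|\partial_z^i\psi_{\iota,\tau}(z)|\lesssim(1+\tau)^ie^{-\tau^2z^2/2}. \tag{9}$$
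Let $\|\phi\|_c$ be the infimum of $\sum_\iota\int(1+\tau)^c\,d|\mathfrak m_\iota|$ over representations $\phi=\sum_\iota\int\psi_{\iota,\tau}\,d\mathfrak m_\iota(\tau)$.

**Lemma 3 (Profile regularity).** *Fix $t_0>0$, $\varrho\in(0,1)$ and $2\le c<c(\varrho)$. Suppose that the batch laws $\nu,\nu',\nu_0$ each give $[-t_0,t_0]$ mass at most $\varrho$. Then*
$$\|\phi[\nu,\nu']\|_c\lesssim1,\qquad \|\phi[\nu,\nu']-\phi[\nu_0,\nu_0]\|_c\lesssim\|\nu-\nu_0\|_{\rm TV}+\|\nu'-\nu_0\|_{\rm TV}.$$

*Proof.* Choose $\theta$ with $c<2+2\theta<c(\varrho)$, so that $\beta_2^\theta>\varrho$. Under each of the three laws,
$$\mathbb Ee^{-yG^2}\le\varrho+e^{-yt_0^2}\le\beta_2^\theta$$
for $y$ above a fixed threshold. At least $\gamma^{-1}\log s-C$ of the numbers $s\omega_i$ exceed this threshold. Also $|A|\lesssim\sqrt V$ by Cauchy–Schwarz. Thus, for any assignment of these laws to lags, with at most two lags deleted,
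$$\mathbb Ee^{-sV}\lesssim(1+s)^{-\theta},\qquad \mathbb E|A|e^{-sV}\lesssim(1+s)^{-\theta-1/2}. \tag{10}$$

Put $\tau^2=s\omega_l$ in (8). We have $(1+\tau)^c/(1+\tau^{-2})\lesssim\omega_l(1+s)^{c/2}$ and $(1+\tau)^{c-1}\lesssim(1+s)^{(c-1)/2}$. Hence
$$\|\phi\|_c\lesssim\sum_l(\omega_l+b_l)\int_0^\infty w(s)(1+s)^{(c-1)/2-\theta}\,ds<\infty.$$

For the difference, compare the two expectations in (8) by replacing one lag at a time. By (10), changing the input at lag $i$ from $0$ to $z$ changes $\mathbb Ee^{-sV_l}$ by at most $C\min(1,s\omega_i)(1+s)^{-\theta}$. It changes $\mathbb E[A_le^{-sV_l}]$ by at most
$$C\big(\min(1,s\omega_i)+b_i\omega_i^{-1/2}\big)(1+s)^{-\theta-1/2}.$$
Multiply by the total variation distance and sum over $i$. This adds a factor $O(\log(2+s))$ to the preceding integral, which still converges. $\square$

### A.3 Prescribing the root

Constants in this subsection do not depend on $\delta$.

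**Lemma 4 (Linearization in the law).** *Put $\Lambda_j=qa_jf^{(m)}(\bar V_j)/(m\,m!)$, which is nonzero. Uniformly for $D,D'\in\mathcal C_m$ and $x\in\mathcal N$, as $\delta\downarrow0$,*
$$\delta^{1-m}\big(H_{D',j}(x)-H_{D,j}(x)\big)=\Lambda_j\int X_j^{2m}\,d(D'-D)+o(1)\|D'-D\|_*.$$

*Proof.* The inputs are bounded and their second moments are bounded below, so $\mathbb Ee^{-yG^2}\le e^{-\min(y,1)/C}$. Comparison with an integral gives $\sum_i\min(s\omega_i,1)\ge\gamma^{-1}\log(1+s\delta)$. Hence
$$\mathbb Ee^{-sV_l}\le C(1+s\delta)^{-1/(C\delta)}.$$
The right side decreases as $\delta$ decreases. Integrating against powers of $s$ shows that each fixed negative moment of $V_l$ is uniformly bounded for small $\delta$. By (7), $0<|f^{(i)}(V)|\le i!\,V^{-i}/\lambda$.

In (5), Taylor-expand $f$ about $V_l$. Use degree $m$ in the term containing $A_l$ and degree $m-1$ in the term containing $b_lz$. Up to a polynomial of degree below $2m$,
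$$\phi(z)=\frac{z^{2m}}{m!}\sum_l\omega_l^m\,\mathbb E[A_lf^{(m)}(V_l)]+O_{C^2}(\delta^m).$$
Uniformly in $l$, $V_l\to\bar V_j$ in $L^2$, and $\mathbb EA_l=(1-b_l)a_j$. Also $\sum_l\omega_l^m\sim\delta^{m-1}/m$ and $\sum_lb_l\omega_l^m\le\delta^m$. By uniform integrability, the coefficient of $z^{2m}$ is $\delta^{m-1}(\Lambda_j/q+o(1))$.

Now apply (6). Moment matching removes the lower-degree polynomial and gives $\int z^{2m}d(\nu'-\nu)=q\int X_j^{2m}d(D'-D)$. $\square$

**Lemma 5 (Steering).** *There is $C_1$ with the following property for small $\delta$. Let $D\in\mathcal C_m$, $x\in\mathcal N$ and $Zu=\kappa\mathbf 1$. For a finite measure $\widetilde D$, put*
$$\mathfrak e=\|\widetilde D-D\|_*+\delta^{1-m}\|u-H_D(x)\|.$$
*If $\widetilde D\ge C_1\mathfrak e\,\sigma$, there is a polynomial $h$ with $\|h\|_\infty\le C_1\mathfrak e$ such that $\widetilde D+h\sigma$ belongs to $\mathcal C_m$ and has root $x$ and response $u$.*

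*Proof.* Let $h_0$ be the polynomial of degree below $4m$ that represents $D-\widetilde D$ on polynomials of those degrees. Then $\|h_0\|_\infty\le C\mathfrak e$. Change basis in (F3) so that $(\Lambda_i\int X_i(x,v)^{2m}h_l\,d\sigma)_{i,l}=I$.

Put $D_t=\widetilde D+(h_0+\sum_lt_lh_l)\sigma$ and $\Xi(t)=\delta^{1-m}(H_{D_t}(x)-u)$. Whenever $D_t$ is nonnegative, it lies in $\mathcal C_m$. Lemma 4 gives $\|\Xi(0)\|\le C\mathfrak e$ and shows that $t\mapsto t-\Xi(t)$ is $\frac12$-Lipschitz. For $C_1$ large, $D_t$ is nonnegative on the ball $\|t\|\le2C\mathfrak e$. The map sends this ball into itself, and its fixed point satisfies $H_{D_t}(x)=u$. Uniqueness in (F1) identifies the root. $\square$

## B Proof of the upper bounds

**Lemma 6 (Readings for all roots).** *Let $n\ge1$, $c\ge n+1$ and $k\ge2$. There is a space $W_{k,c}$ of bounded Borel functions, of dimension $O(k\log^2k)$, with the following property. If $\|g\|_{\rm TV}\le1$ and $g$ annihilates $W_{k,c}$, then*
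$$\Big|\int\phi(X_j(x,v)+z)\,dg(v)\Big|\lesssim\|\phi\|_c\,k^{-\alpha(c)}\log k$$
*for all $\phi,j,x,z$, with $z=0$ when $q=1$. For $n=0$ and $c=2$, a space of dimension $O(k)$ gives the bound $C\|\phi\|_ce^{-\sqrt k/C}$.*

*Proof.* First let $n\ge1$ and fix $j,\iota,\tau$. Parametrize $(p,z)$ within a box in $\mathbb R^n$. For each $v$, $X_j+z$ is affine on this box, with a gradient of bounded length $\ell$. By (9), each derivative of order $i\ge1$ of $\psi_{\iota,\tau}(X_j+z)$ has squared $L^2$ norm at most
$$C(1+\tau)^{2i}\ell^{2i}\min\{1,(\tau\ell)^{-1}\}\lesssim(1+\tau)^{2i-1}.$$

For $i>n$, (F4) gives one $k$-dimensional space of functions of $(p,z)$ that approximates this function, for every $v$, within
$$C(1+\tau)^{-1/2}\big((1+\tau)k^{-1/n}\big)^i.$$
Take $i=\lceil c+\frac12\rceil$ if $1+\tau\le k^{1/n}$, and $i=\lfloor c+\frac12\rfloor$ otherwise. The error is then $O((1+\tau)^ck^{-\alpha(c)})$. By uniform continuity in $v$, the $k$ coefficients can be chosen as simple functions of $v$. If $g$ annihilates them, then
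$$\Big|\int\psi_{\iota,\tau}(X_j+z)\,dg\Big|\lesssim(1+\tau)^ck^{-\alpha(c)}.$$

Include these coefficients for all $j,\iota$ and for $J$ Chebyshev nodes $\tau$ in each of $[0,1],[1,2],\dots,[2^{J-1},2^J]$. As a function of $\tau$, $\psi_{\iota,\tau}(z)$ is entire and uniformly bounded on $\{|\tau|\le2\}\cup\{|\arg\tau|\le\pi/6\}$. Interpolation on each interval therefore has error $O(e^{-J/C})$, and its Lebesgue constant is $O(J)$. For $\tau>2^J$, use boundedness of $\psi_{\iota,\tau}$. We obtain, for all $\tau$,
$$\Big|\int\psi_{\iota,\tau}(X_j+z)\,dg\Big|\lesssim(1+\tau)^c\big(Jk^{-\alpha(c)}+e^{-J/C}\big).$$
Take $J$ to be a large multiple of $\log k$ and integrate against a representation of $\phi$.

If $n=0$, then $X_j$ does not depend on the state. Read $\psi_{\iota,\tau}(X_j)$ itself at each node and take $J=\lceil\sqrt k\rceil$. $\square$

*Proof of Theorem 1: upper bounds.* Fix $\varrho\in(\rho,1)$. We claim that some $t_0>0$ satisfies
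$$\Pr\nolimits_D\{|G_j(x_D)|\le2t_0\}\le\varrho\qquad\text{for all }D\in\mathcal C_m\text{ and all }j.$$
The class is weakly compact, and $D\mapsto x_D$ is continuous by Lemma 4 and (F2). If the claim failed, the portmanteau theorem would give a limit law with $\Pr_D\{G_j(x_D)=0\}\ge\varrho$, a contradiction.

Read the indicators of a fixed fine partition of $S$. Two laws $D,D'$ with equal readings are then close in $\|\cdot\|_*$, so their roots are close. For a fine enough partition, both laws give $\{|G_j(x_D)|\le t_0\}$ probability at most $\varrho$.

For $n\ge1$, also read a basis of $W_{k,c}$, where $n+1\le c<c(\varrho)$. Equation (6), Lemmas 3 and 6, and (F2) give
$$\|U_{D'}-U_D\|\lesssim k^{-\alpha(c)}\log k.$$
We used $O(k\log^2k)$ readings. Letting $\varrho\downarrow\rho$ and $c\uparrow c(\rho)$ gives $R_k\le k^{-\alpha+o(1)}$. For $n=0$, use the last assertion of Lemma 6. $\square$

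## C Proof of the lower bound

Throughout this appendix $n\ge1$.

### C.1 A family with a moving singularity

We use parameters $\vartheta=(p,\zeta)$, with offset $\zeta=0$ if $q=1$. The parameter space has dimension $n$.

**Lemma 7 (Hard family).** *For every $\varrho<\rho$ there are a coordinate $j$, the mass vector $\bar p$ of a state in $\mathcal N$, and numbers $0<\rho_2<\rho_1$ with $\varrho<\rho_1\le\rho$, such that the following holds. Every neighborhood of $(\bar p,0)$ contains an $n$-dimensional cube $\Omega$ indexing laws $D_\vartheta\in\mathcal C_m$ that satisfy, uniformly in $\vartheta\in\Omega$:*

1. *$D_\vartheta\gtrsim\sigma$, and its root $x_\vartheta$ has masses $p$.*
2. *At this root, $\Pr\{G_j=0\}=\rho_1$ and $\Pr\{|G_j|\le t\}\to\rho_1$ as $t\downarrow0$. For some $t_0>0$, $\Pr\{|G_i|\le t_0\}\le\rho_2$ for all $i\ne j$.*
3. *Let $\mu_\vartheta$ be the law of $X_j$ at this root. Then $\Pi_\vartheta=q\mu_\vartheta^{*(q-1)}$ is the sum of an atom of fixed positive mass at $\zeta$ and a measure $\Pi'_\vartheta\ge0$. For every offset $\zeta'$ occurring in $\Omega$ and every $t>0$, $\Pi'_\vartheta[\zeta'-t,\zeta'+t]\lesssim\sqrt t$.*

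*Proof.* Constants written $C$ or $C_0$ in this proof depend on neither $\delta$ nor the mixing weight $\eta$ below. For a finite measure $\Theta$, let $\mathsf m_i(\Theta,x)$ be the mass at zero of the $q$-fold convolution of the image of $\Theta$ under $X_i(x,\cdot)$.

*Transport between states.* Let $x,x'\in\mathcal N$ have aggregates $a,a'$, and let $C_0\|x-x'\|\le t\le\frac12$. Choose a bounded vector $\mathbf e$ with $\mathbf e_j=0$ and $a'^\top\mathbf e=1$, and put
$$Lv=(1-t)\big(v+((a-a')^\top v)\,\mathbf e\big).$$
For $C_0$ large, $\|Lv\|\le\sqrt d$. Moreover $X_j(x',Lv)=(1-t)^2X_j(x,v)$.

Since $d\ge3$, some direction is orthogonal to both $a'$ and $e_j$. Split the mass at $Lv$ between the points where the line in that direction meets $S$, preserving its mean. This leaves $X_j(x',\cdot)$ unchanged and has variance $d-\|Lv\|^2\le Ct$.

The resulting transport preserves finite support and dilates the law of $X_j$ by $(1-t)^2$. It therefore preserves $\mathsf m_j$. By Taylor's formula, it moves $\Theta$ by at most $Ct\,\Theta(S)$ in $\|\cdot\|_*$.

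*A nearly extremal measure.* Choose $D_*\in\mathcal C_m$, with root $x_*$, and a coordinate $j_*$ such that $\mathsf m_{j_*}(D_*,x_*)>\rho-\eta$. Write
$$\bar D=(1-\eta)D_*+\eta D^\circ=\eta c^\circ\sigma+\Theta,\qquad \Theta\ge(1-\eta)D_*.$$
Its root $\bar x$, with masses $\bar p$, satisfies $\|\bar x-x_*\|\le C\eta\delta$ by Lemma 4 and (F2).

Finitely many level sets of $X_{j_*}(x_*,\cdot)$ account for all but $\eta$ of $\mathsf m_{j_*}(\Theta,x_*)$. Partition $S$ into finitely many small cells that respect these sets, and collapse the mass of each cell to one of its points. Transport the result from $x_*$ to $\bar x$ in coordinate $j_*$. This gives a finitely supported $\Theta_1$ with $\|\Theta_1-\Theta\|_*\le C\eta\delta$. For $\eta$ small,
$$\mathsf m_{j_*}(\Theta_1,\bar x)\ge(1-\eta)^q(\rho-\eta)-\eta>\varrho.$$

*Separating one coordinate.* Let $j$ maximize $\mathsf m_j(\Theta_1,\bar x)$. Form $\Theta_2$ by adding mass $\eta\delta$ uniformly on $S\cap\{v_j=0\}$. This strictly increases $\mathsf m_j$. For $i\ne j$, $X_i$ is analytic and nonconstant on that connected sphere, so no atoms are added and $\mathsf m_i$ is unchanged. Put $\rho_1=\mathsf m_j(\Theta_2,\bar x)$. Choose $\rho_2$ strictly between $\max_{i\ne j}\mathsf m_i(\Theta_2,\bar x)$ and $\rho_1$.

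*The family.* Fix a small $t_1\le\eta\delta$. For $p$ close to $\bar p$, let $x_\vartheta$ have masses $p$ and the same stabilizer as $\bar x$. Transport $\Theta_2$ from $\bar x$ to $x_\vartheta$ in coordinate $j$, always with parameter $t_1$. The image under $X_j$ is a finitely supported measure $\mu^{\rm at}$ that does not depend on $p$.

If $q\ge2$, choose $\xi_0\ne0$ near zero so that no number $\pm i\xi_0$, $1\le i\le q$, is a sum of at most $q$ atoms of $\mu^{\rm at}$. Let $\xi=\zeta/(q-1)$ range over a short interval about $\xi_0$. Add mass $t_1$ at a point where $X_j(x_\vartheta,\cdot)=\xi$. Such a point exists because $X_j$ takes both signs.

Call the resulting measure $\Theta_\vartheta$. Apply Lemma 5 with $D=\bar D$, $x=x_\vartheta$, $u=U_{\bar D}$ and $\widetilde D=\eta c^\circ\sigma+\Theta_\vartheta$. If the range of $p$ is small enough, then $\mathfrak e\le C\eta\delta$. Thus $C_1\mathfrak e\le\eta c^\circ/2$ once $\delta$ is below a threshold independent of $\eta$. We obtain $D_\vartheta$, equal to $\Theta_\vartheta$ plus a measure with density between $\eta c^\circ/2$ and $3\eta c^\circ/2$. This proves property 1.

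By (4), every convolution term containing the density part gives intervals of length $t$ mass $O(\sqrt t)$. By the choice of $\xi_0$, the atoms of $\mu_\vartheta^{*q}$ that involve $\xi$ stay away from zero. This proves property 2 for $j$, and hence $\rho_1\le\rho$. For $i\ne j$, use the portmanteau theorem: $(\Theta_\vartheta,x_\vartheta)$ is as close to $(\Theta_2,\bar x)$ as we wish when $t_1$ is small.

Finally, suppose $q\ge2$. The atom of $\Pi_\vartheta$ at $(q-1)\xi=\zeta$ has mass $qt_1^{q-1}$. By the choice of $\xi_0$, all its other atoms stay away from the offset interval when that interval is short. This proves property 3, which is immediate for $q=1$. $\square$

### C.2 A direction missed by any readings

Put $c_1=c(\rho_1)$ and $\phi_\vartheta=\phi[\mu_\vartheta^{*q},\mu_\vartheta^{*q}]$. Lemma 3 gives $\|\phi_\vartheta\|_c\lesssim1$ for $2\le c<c_1$.

**Lemma 8 (Unobserved influence).** *Choose $\Omega$ sufficiently close to $(\bar p,0)$, and fix $\epsilon>0$. Let $k$ be large, and let $W$ be any space of bounded Borel functions on $S$ of dimension at most $k$. There are $\vartheta\in\Omega$ and a signed measure $g$ annihilating $W$, with $\|g\|_{\rm TV}\le1$, such that*
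$$\iint\phi_\vartheta(X_j(x_\vartheta,v)+z)\,d\Pi_\vartheta(z)\,dg(v)\ge k^{-\alpha(c_1)-\epsilon}.$$

*Proof. Ridge coordinates.* Put $y=q^{-1}v_jZv$, so that $X_j=p^\top y$. The vectors $v_jv$ fill the sphere with center $(d/2)e_j$ and radius $d/2$. Since $r<d$, the range of $y$ is a solid ellipsoid. As $X_j$ takes both signs, this ellipsoid contains a ball $Q$ centered at a point $y^0$ with $\bar p^\top y^0=0$.

Pull $W$ back to $L^2(Q)$ through a Borel right inverse of $v\mapsto y$. We will bound from below the largest distance from $W$ of the functions
$$F_\vartheta(y)=\int\phi_\vartheta(p^\top y+z)\,d\Pi_\vartheta(z).$$

*Test functions.* Take a grid in $\Omega$ with $M\ge2k$ points, $M\asymp k$, and spacing $\Delta\asymp k^{-1/n}$. Put $T=\Delta^{-1-\epsilon'}$ for a small $\epsilon'>0$.

Let $\chi_0\ne0$ be smooth, even and supported in $[-1,1]$, with nonnegative Fourier transform. Put $\Psi=\chi_0^{(N)}$ for a large integer $N\equiv3\pmod4$. Let $\chi$ be a smooth probability density in $(y_1,\dots,y_{r-1})$, supported near the corresponding coordinates of $y^0$. Take $\chi=1$ if $r=1$. Define
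$$g_\vartheta(y)=p_r\,\chi(y_1,\dots,y_{r-1})\,\Psi\big(T(p^\top y+\zeta)\big).$$
These functions are supported in $Q$ for large $k$. If $\vartheta$ and $\vartheta'$ have the same masses, a change of variables gives
$$\langle F_{\vartheta'},g_\vartheta\rangle=\int K_{\vartheta'}(z-\zeta)\,d\Pi_{\vartheta'}(z),\qquad K_{\vartheta'}(z)=\int\phi_{\vartheta'}(u+z)\Psi(Tu)\,du. \tag{11}$$

*The singularity does not cancel.* Since $\Psi$ is odd, only the second term of (8) contributes to $K_\vartheta(0)$. Integration by parts and Plancherel's theorem give
$$\int ue^{-\tau^2u^2}\Psi(u)\,du=\frac1{2\tau^2}\int e^{-\tau^2u^2}\chi_0^{(N+1)}(u)\,du>0.$$
All contributions to $K_\vartheta(0)$ are therefore nonnegative.

For $s\ge1$, requiring lags $1,\dots,\lceil\gamma^{-1}\log s\rceil$ to vanish gives $\mathbb Ee^{-sV_0}\gtrsim s^{-(c_1-2)/2}$. Keeping only $l=0$ and $T^2\le s\le2T^2$ in (8), we obtain
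$$K_\vartheta(0)\gtrsim T^2\cdot T^{-3}\cdot T^{2-c_1}\cdot T^{-2}=T^{-1-c_1}. \tag{12}$$

*Equal masses.* Fix $2\le c<c_1$ and $N\ge c+2$. Integrating by parts $N$ times and using (9) gives
$$\Big|\int\psi_{\iota,\tau}(u+z)\Psi(Tu)\,du\Big|\lesssim\frac1T\min\Big\{1,\Big(\frac{1+\tau}T\Big)^N\sup_{|u|\le1/T}e^{-\tau^2(u+z)^2/2}\Big\}.$$
If $T|z|\le2$, this is $O(T^{-1-c}(1+\tau)^c)$. Otherwise the supremum is at most $e^{-\tau^2z^2/8}\lesssim((1+\tau)|z|)^{c-N}$. Hence
$$|K_\vartheta(z)|\lesssim T^{-1-c}(1+T|z|)^{-2}.$$
By property 3, $\Pi'_{\vartheta'}$ contributes $O(T^{-3/2-c})$ to (11). If $\zeta'\ne\zeta$, the atom contributes $O(T^{-1-c}(T|\zeta'-\zeta|)^{-2})$. In that case $g_\vartheta$ and $g_{\vartheta'}$ also have disjoint supports.

*Different masses.* If $p\ne p'$ are grid points, there is a unit vector $\mathbf e\perp p'$ with $|\mathbf e^\top p|\gtrsim\Delta$. Functions of $p'^\top y$ are constant along $\mathbf e$. Integrating by parts $N$ times in this direction gives
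$$|\langle F_{\vartheta'},g_\vartheta\rangle|+|\langle g_{\vartheta'},g_\vartheta\rangle|\lesssim(T\Delta)^{-N}.$$

*Rank.* By these estimates and (12), the matrix $(\langle F_{\vartheta'},g_\vartheta\rangle)$ is a diagonal matrix with entries $\gtrsim T^{-1-c_1}$, plus an error. At most $O(1/\Delta)$ grid points share one mass vector, so each error row has Euclidean norm
$$\lesssim T^{-1-c}(T\Delta)^{-1/2}+\sqrt M\,(T\Delta)^{-N}.$$
Choose $c$ close to $c_1$, and then $N$ large. This norm is then $o(T^{-1-c_1})$, and the Gram matrix of the $g_\vartheta$ has norm $O(1/T)$.

Let $F_\vartheta^\perp$ be the component of $F_\vartheta$ orthogonal to $W$. The components in $W$ contribute a matrix of rank at most $M/2$. The Eckart–Young theorem and the Gram bound give
$$MT^{-2-2c_1}\lesssim\sum_{\vartheta,\vartheta'}\langle F_{\vartheta'}^\perp,g_\vartheta\rangle^2\lesssim\frac MT\max_\vartheta\|F_\vartheta^\perp\|_2^2.$$
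Thus some $\vartheta$ has $\|F_\vartheta^\perp\|_2\gtrsim T^{-c_1-1/2}$. Push the measure $F_\vartheta^\perp\,dy/(|Q|^{1/2}\|F_\vartheta^\perp\|_2)$ to $S$ through the right inverse. For $\epsilon'$ small, the result is the required $g$. $\square$

### C.3 Two indistinguishable laws

*Proof of Theorem 1: lower bound.* Fix $\varrho<\rho$ and the family of Lemma 7, and put $\alpha_1=\alpha(c_1)$. Choose $c_2$ with $c_1<c_2<c(\rho_2)$. Take $\epsilon>0$ with $\alpha(c_2)>\alpha_1+3\epsilon$. Then take $c\in[n+1,c_1)$ with $\alpha(c)>\alpha_1-\epsilon$.

Given any $k$ readings, let $W$ be spanned by them, the polynomials of degree below $4m$, $W_{k,c}$ and $W_{k,c_2}$. Its dimension is $O(k\log^2k)$. For large $k$, Lemma 8 supplies $\vartheta$ and $g=g^+-g^-$ with pairing at least $k^{-\alpha_1-2\epsilon}$.

Put $t=k^{-4\epsilon}$. Apply Lemma 5 with $D=D_\vartheta$, $\widetilde D=D_\vartheta+tg^-$, $x=x_\vartheta$ and $u=U_{D_\vartheta}$. It gives a polynomial $h=O(t)$. Define
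$$D_\pm=D_\vartheta+tg^\pm+h\sigma.$$
Then $D_-\in\mathcal C_m$ has root $x_\vartheta$. By property 1, $D_+$ is nonnegative for large $k$. Since $D_+-D_-=tg$, the law $D_+$ also lies in $\mathcal C_m$, and the two laws have identical readings.

Apply (6) at $x_\vartheta$ to $\Delta H=H_{D_+}-H_{D_-}$. Both laws are within $O(t)$ of $D_\vartheta$ in total variation, so the bounds in property 2 persist up to $O(t)$. For $i\ne j$, Lemmas 3 and 6 with exponent $c_2$ give
$$|\Delta H_i|\lesssim t\,k^{-\alpha_1-3\epsilon}\log k.$$
For coordinate $j$, Lemma 3 gives $\|\phi-\phi_\vartheta\|_c\lesssim t$, and also $\|\Pi-\Pi_\vartheta\|_{\rm TV}\lesssim t$. Lemma 6 then gives
$$\Delta H_j\ge t\,k^{-\alpha_1-2\epsilon}-Ct^2k^{-\alpha_1+\epsilon}\log k\ge\tfrac12t\,k^{-\alpha_1-2\epsilon}.$$

Coordinate $j$ therefore dominates. By (2) and (F2), $\|U_{D_+}-U_{D_-}\|\gtrsim k^{-\alpha_1-6\epsilon}$. Every predictor errs by at least half this distance on one of the two laws. Let $\epsilon\downarrow0$ and then $\varrho\uparrow\rho$. This gives $R_k\ge k^{-\alpha-o(1)}$ and completes the proof of (3). $\square$

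## D Proof of the moment-hierarchy rate

Let $q=1$ and $D^\circ=\sigma$. Since $\mathcal C_m\subset\mathcal C_2$, we use (F1) and (F2) for $\mathcal C_2$ only. We work at the root $x_\sigma$, and constants do not depend on $m$.

**Upper bound.** Let $D\in\mathcal C_m$, fix $0<\epsilon<1$, and put $\tau_0=m^{1-\epsilon}$. For $\tau\le\tau_0$, the functions $\psi_{\iota,\tau}$ are uniformly bounded in a complex $1/\tau_0$-neighborhood of the input interval. Bernstein's theorem approximates them by polynomials of degree $2m-1$ within $O(e^{-m^{\epsilon/2}})$. Their expectations under $D$ and $\sigma$ agree to that accuracy.

Apply (6) and (8) to $\sigma$ and $D$. Since
$$\sum_l\int_0^\infty w(s)\big(\min(1,s\omega_l)+b_l\big)\,ds<\infty,$$
the range $s\le\tau_0^2$ contributes $O(e^{-m^{\epsilon/2}})$. The remaining range contributes $O(\sup_l\mathbb Ee^{-\tau_0^2V_l})$.

By (4) and the preceding approximation, both laws satisfy $\mathbb Ee^{-\tau^2X_j^2}\lesssim\tau^{-1+\epsilon}$ for $1\le\tau\le\tau_0$. Moreover,
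$$\sum_{i\ne l}\log^+(\tau_0\sqrt{\omega_i})=\gamma^{-1}(\log\tau_0)^2+O(\log\tau_0)$$
uniformly in $l$, and only $O(\log\tau_0)$ terms are nonzero. Multiplying over the lags and using (F2) gives
$$\|U_D-U_\sigma\|\le\exp\big[-(1-\epsilon)^3\gamma^{-1}(\log m)^2+O(\log m)\big].$$
Since $\epsilon$ is arbitrary, the upper bound follows.

**A matched law.** Fix $j$, and put $u=a^\top v$ and $z=X_j=uv_j$. Decompose
$$v=v^\parallel+\sqrt{d-\|v^\parallel\|^2}\;\mathbf e,\qquad v^\parallel\in\operatorname{span}(a,e_j).$$
Under $\sigma$, $\mathbf e$ is an independent uniform unit vector in the orthogonal complement. For fixed $u\ne0$, the vector $v^\parallel$ is affine in $z$. At $z=0$ it is a multiple of $a-a_je_j$, whose coordinates $i\ne j$ are all nonzero.

Choose a short closed interval $I$ of values of $u$ for which this multiple has norm slightly below $\sqrt d$. Then choose $z_0>0$ small. On $I\times[-z_0,z_0]$, the density $\varpi$ of $(u,z)$ is bounded below. So are $d-\|v^\parallel\|^2$ and all $|X_i|$ with $i\ne j$.

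Let $N=4m+4$. Define $g(z_0\cos\varphi)=\sin N\varphi$ for $0\le\varphi\le\pi$, and put $g=0$ outside $[-z_0,z_0]$. This function is odd and orthogonal to polynomials of degree at most $N-2$. For a small fixed $\eta>0$, set
$$dD=\big(1+\eta\,\mathbf 1_I(u)\,g(z)/\varpi(u,z)\big)\,d\sigma.$$
Averaging a polynomial in $v$ over $\mathbf e$ gives, for fixed $u$, a polynomial in $z$ of no larger degree. Thus $D$ is a probability law matching all query moments of $\sigma$ through degree $4m-1$.

**Lower bound.** Put $\Delta H=H_D(x_\sigma)-H_\sigma(x_\sigma)$. By (8), profiles are holomorphic and uniformly bounded on bounded subsets of $\{z\in\mathbb C:\Re z^2>0\}$. For $i\ne j$, the profile evaluated at $X_i$ is therefore holomorphic in $z$ on a fixed neighborhood of $[-z_0,z_0]$, with bounds uniform in $u$ and $\mathbf e$. Orthogonality of $g$ gives $|\Delta H_i|\lesssim e^{-m/C}$.

For coordinate $j$, (6) gives $\Delta H_j=\eta|I|\int\phi g\,dz$. Only the odd part $\sum_lb_lz\,\mathbb Ef(V_l+\omega_lz^2)$ contributes. The Cauchy transform of the Chebyshev polynomials of the second kind gives, for $y>0$,
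$$\int\frac{z\,g(z)}{z^2+z_0^2y^2}\,dz=-\pi\big(\sqrt{1+y^2}-y\big)^N\le-\pi e^{-Ny}.$$
Insert the Stieltjes formula (7). All contributions have the same sign. Keeping $l=0$, $\xi\le m^{-2}$ and $V_0\le m^{-2}$ yields
$$|\Delta H_j|\gtrsim m^{-3}\Pr\{V_0\le m^{-2}\}.$$

The lags in $V_0$ are drawn from $\sigma$. Choose $J=2\gamma^{-1}\log m+O(1)$ so that the lags beyond $J$ contribute at most $m^{-2}/2$. By (4),
$$\Pr\{V_0\le m^{-2}\}\ge\prod_{i=1}^J\sigma\Big\{|X_j|\le\frac1{m\sqrt{2J\omega_i}}\Big\}\ge\exp\big[-\gamma^{-1}(\log m)^2-O(\log m\log\log m)\big].$$
Coordinate $j$ again dominates. By (2) and (F2),
$$\|U_D-U_\sigma\|\ge\exp\big[-(1+o(1))\gamma^{-1}(\log m)^2\big].$$
Both laws belong to both classes in Theorem 2, so half this distance bounds each radius from below. $\square$
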